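# Constant-Lag Amortization of Rankings with a DBN Exposure Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair ranking policy prescribes an average exposure for each item, which is then paid out one ranking at a time. For the Dynamic Bayesian Network (DBN) exposure model, Kletti, Renders and Loiseau (SIGIR'22) described the feasible averages as a polytope, the DBN-expohedron, and showed how to reach any of them in the limit. We ask how far an item must run ahead of or behind its due along the way.

We prove that an absolute constant suffices. Every point of every DBN-expohedron can be delivered so that each item is, at all times, less than 8 views above or below its due. The bound does not depend on the number $n$ of items, on their relevances or on the model parameters. The scheduler is deterministic, is built in time $O(n\log n)$ and takes time $O(n)$ per ranking. In contrast, the rankings selected by the existing Carathéodory method can force an error of order $\log n$, however they are ordered. We also prove a constant bound for every Position Based Model (PBM).

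## 1 Introduction

A single ranking rarely gives each item the exposure it deserves, so fairness is usually amortized over repetitions of a query [1, 2]. Kletti, Renders and Loiseau [3] solved the long-run problem for the DBN model, in which the exposure of an item depends on the items placed above it. Their method, EXPO, picks a target in the DBN-expohedron, writes it as a mixture of at most $n$ rankings, and delivers these in the right proportions.

An item producer also cares about finite periods. We call *lag* the largest difference, in either direction, between the exposure an item has received so far and the exposure it was due. Both directions matter. If only deficits are bounded, an item can be paid far in advance and then neglected for a long time. A bound on the lag makes every time window fair.

The experiments of [3] show a heuristic controller approaching the target faster than EXPO, and the authors suggest the small support of EXPO as a possible cause. This raises the question of how small the lag can be when all rankings are allowed. If users look only at the first result, this is the chairman assignment problem, and the lag can be kept below 1 [4]. In a general DBN, however, each ranking hands out $n$ real amounts at once, and promoting one item takes exposure from every item it passes.

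We use a property particular to this model: a run of consecutive items affects the rest of the list exactly as a single item would. Our contributions are the following.

1. We attach an interval to each item, and show that every feasible target is realized by repeatedly gluing items whose intervals overlap (Section 4).
2. We give a scheduler with lag below 8 for every feasible DBN target (Theorem 1). The bound holds even if each ranking is shown to an amount of traffic that is only observed afterwards.
3. With a different decomposition, we obtain lag at most 28 for every PBM with weights in $[0,1]$ (Theorem 2).
4. We show that no constant below 1 is possible, and that the support chosen by EXPO can force lag $\Omega(\log n)$ (Section 6).

To our knowledge, no two-sided bound independent of $n$ was known for general instances of either model.

## 2 Related Work

*Expohedra and controllers.* The expohedron was introduced for the PBM in [5] and extended to the DBN in [3], where a decomposition costs $O(n^3)$. Ordering its rankings by Tijdeman's rule [4] keeps the count of each ranking within 1 of its due, which bounds the lag by $n$. The controller of [6] was proposed as a heuristic.

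*Chairman assignment.* Lag below 1 is known when exposures are 0 or 1 and the exposed items form a single item [4], a set of fixed size [7], or a basis of a matroid [8]. The last two results rest on integrality. Liu and Reis [9] allow real amounts, with one recipient per round.

For real amounts, two-sided bounds are more delicate than one-sided ones. In unsplittable flow, either side alone can be bounded by one maximal demand [10, 11], but Bérczi, Liu, Reis and Tarnawski [12] showed that both together cannot.

*Vector balancing.* Suppose that exposure vectors have Euclidean norm at most $R$. Banaszczyk's theorem [13] orders any $T$ rankings with lag $O(R\sqrt{\log(nT)})$ relative to their average. A recent preprint on the Steinitz problem [14] gives cumulative Euclidean error $O(R\sqrt n)$. For patient users, $R$ can be of order $\sqrt n$. By choosing the rankings as well as their order, we obtain $O(1)$ and $O(\sqrt n)$ respectively.

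*Ideas we build on.* The DBN polytope also arises in pipelined filter ordering. Treating several filters as one, with the product of their selectivities, is due to Condon, Deshpande, Hellerstein and Wu [15]. Hellerstein, Özkan and Sellie [16] compute a compressed optimal routing in time $O(n\log n)$. These works concern average rates only.

Our two-way switch is a weighted form of Webster's apportionment rule [17]. Schmidt-Kraepelin, Suksompong and Wijaya [18] run divisor rules level by level on a given tree and obtain one-sided guarantees. We choose the tree, in an order modelled on Huffman coding [19]. For the PBM we also use pairwise exchanges as in majorization theory [20] and pivotal sampling [21], and the composite processors of Gonzalez and Sahni [22].

## 3 Model

*Exposure model.* There are $n$ items with relevances $\rho_i\in[0,1]$, and parameters $\gamma\in[0,1)$ and $\kappa\in[0,1]$. A user who examines item $i$ continues with probability $c_i=\gamma(1-\kappa\rho_i)$ and stops with probability $d_i=1-c_i$. The exposure of $i$ in a ranking $\pi$ is

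$$\mathcal E_i(\pi)=\prod_{j\text{ above }i}c_j .$$

We allow arbitrary $c_i\in[0,1)$.

*Feasible targets.* The DBN-expohedron $\Pi$ is the convex hull of the vectors $\mathcal E(\pi)$, and its points are the *feasible* targets. Fix a target $x$. For a nonempty set $B$ of items, write

$$c_B=\prod_{i\in B}c_i,\qquad d_B=1-c_B,\qquad y_B=\sum_{i\in B}d_ix_i .$$

If $B$ occupies the top ranks, the sum $\sum_{i\in B}d_i\mathcal E_i(\pi)$ telescopes to $d_B$. Inserting other items can only lower it. Every feasible target therefore satisfies

$$x\ge0,\qquad y_B\le d_B\ \text{ for all }B,\qquad y_{[n]}=d_{[n]}. \tag{1}$$

Up to scaling, these are the hyperplane and facet conditions of [3].

*Lag.* In round $t$, a *scheduler* chooses a ranking $\pi_t$. It then observes the traffic volume $a_t\in[0,1]$ of that round. The setting of [3] is $a_t=1$. The scheduler has *lag at most $\Lambda$ for item $i$* if

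$$\Big|\sum_{t=1}^T a_t\big(\mathcal E_i(\pi_t)-x_i\big)\Big|\le\Lambda$$

for every $T$ and every sequence of volumes. One unit of lag is one view, the exposure of the top rank in a round of volume 1. Our induction needs variable volumes even when all actual volumes equal 1.

## 4 Blocks in the DBN-expohedron

*Zero targets.* Suppose that $x$ satisfies (1) and that its support $N$ is a proper subset of $[n]$. Then $d_{[n]}=y_N\le d_N$, which forces $c_N=0$. The other items receive zero exposure when placed last, and the restriction of $x$ to $N$ satisfies (1). We may thus assume $x>0$.

*Blocks.* A *block* is a set $B$ of items that we keep consecutive. It acts on the other items as one item with continuation probability $c_B$. Its exposure is that of its first item. We give it the target and the interval

$$x_B=y_B/d_B,\qquad I_B=[c_Bx_B,\;x_B].$$

The endpoints of $I_B$ are the average attention leaving and entering the block. Two disjoint blocks *overlap* if their intervals intersect. To *glue* them is to replace them by their union, and we only glue overlapping blocks. The proofs for Sections 4–6 are in the appendices.

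**Proposition 1.** *Let $A$ and $B$ overlap, and let $V=A\cup B$. Then $p=(x_A-c_Bx_B)/y_V$ lies in $[0,1]$, and*

$$x_A=x_V\big(p+(1-p)c_B\big),\qquad x_B=x_V\big(1-p+pc_A\big).$$

*In particular, $x_V\ge\max(x_A,x_B)$.*

So if $V$ meets its target and $A$ precedes $B$ with probability $p$, independently, then $A$ and $B$ meet theirs.

**Proposition 2.** *Let $x>0$ satisfy (1).*

*(a) If $V$ is obtained from blocks $B_1,\dots,B_k$ by gluing, then $(x_{B_j}/x_V)_j$ is feasible for these blocks, viewed as items.*

*(b) Every partition of the items into at least two blocks has an overlapping pair.*

*(c) For every partition into blocks, $(x_B)_B$ is feasible for the blocks, viewed as items.*

Gluing in any order therefore ends with a single block. We call the record of the gluings a *gluing tree*.

For example, take the instance $\gamma=0.5$, $\kappa=0.7$, $\rho=(0.1,0.5,0.9)$ of [3], with equal targets $x_i\approx0.480$. Put item 1 before item 2 with probability $0.558$. Independently, put this pair before item 3 with probability $0.613$. Up to rounding, this realizes the target.

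*Chains.* Items or blocks form a *chain* if no two of them overlap. Suppose that all items except one, $L$, form a chain. Number the chain $1,\dots,m$ by decreasing target, and define the rankings

$$\sigma_k=(1,\dots,k,\;L,\;k+1,\dots,m),\qquad 0\le k\le m .$$

**Proposition 3.** *A feasible target $x>0$ of this form is a convex combination of $\mathcal E(\sigma_0),\dots,\mathcal E(\sigma_m)$.*

## 5 Our proposed schedulers

### 5.1 Switches

We replace each random choice by a *switch*. A switch has a parameter $p\in[0,1]$, a range $\ell>0$ and a state $\eta$, initially 0. Each use involves a number $b\in[-\ell,\ell]$. Only a sign $\varepsilon\in\{\pm1\}$ with $\varepsilon b\ge0$ must be known beforehand. The switch outputs $\xi=1$ if $\varepsilon\eta\le\ell(p-\frac12)$, and $\xi=0$ otherwise. It then adds $b(\xi-p)$ to $\eta$. For the DBN we always have $\ell=\varepsilon=1$.

**Lemma 1.** *At all times, $|\eta|\le\ell/2$.*

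Schedulers can be nested. An outer scheduler orders the blocks of a partition, with targets $x_B$. An inner scheduler orders the items of $B$, with targets $x_i/x_B$ and volumes $a_t\mathcal E_B(\pi_t)$.

**Lemma 2.** *If the outer lag for $B$ is at most $\Lambda$ and the inner lag for $i\in B$ is at most $\Lambda'$, then the combined lag for $i$ is at most $\Lambda'+(x_i/x_B)\Lambda$.*

**Lemma 3.** *A gluing tree with one switch per gluing has lag at most $\frac12\sum_S d_S$ for item $i$, where $S$ ranges over the siblings of the nodes on the path from $i$ to the root. In particular, every feasible target has a scheduler with lag at most $\frac12\sum_{j\ne i}d_j$ for each item $i$.*

### 5.2 Scheduling a chain

The bound of Lemma 3 can be linear in $n$. This happens when one long interval covers a chain of items with tiny targets. Every gluing tree must then absorb these items one at a time, and the factors $x_i/x_B$ of Lemma 2 stay close to 1 for the long item.

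We treat this case separately. We cut the positions of $L$ in Proposition 3 into groups, so that the available attention drops by a factor of at least $e$ from one group to the next. Switches select the group, and Lemma 3 is applied within it.

**Lemma 4.** *If $x>0$ is feasible and all items but one form a chain, there is a scheduler with lag at most $e/(e-1)$ for every item.*

### 5.3 Scheduling an arbitrary target

Call a block *light* if $x_B\le\frac12$, and *heavy* otherwise. Algorithm 1 splits the items into *pieces*, each of them light or a single item, that can be ordered with constant lag. It then recurses inside the pieces. Because these are light, Lemma 2 damps the errors of successive levels geometrically.

> **Algorithm 1: `Schedule`** (input: $c$ and a feasible target $x>0$)
>
> 1. If there is only one item, return the trivial scheduler.
> 2. Start from singletons. While two light blocks overlap, glue them.
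> 3. Take as pieces the light blocks, the heavy singletons, and the two light blocks from which each other heavy block was just glued.
> 4. While two heavy blocks overlap, glue them.
> 5. Order the resulting blocks by Lemma 4, where $L$ is the heavy block of smallest target.
> 6. Inside each heavy block, order the pieces by Lemma 3, using the gluings made above.
> 7. Inside each piece $B$, order the items by `Schedule`$\big((c_i)_{i\in B},(x_i/x_B)_{i\in B}\big)$.

**Theorem 1.** *For every DBN-expohedron and every feasible target, Algorithm 1 gives a scheduler whose lag for every item is at most*

$$3\Big(1+\frac e{e-1}\Big)<8 .$$

*It can be built with $O(n\log n)$ arithmetic operations and comparisons, and uses $O(n)$ of them per round.*

With unit volumes, each item therefore receives its due up to 16 views in every time window. Moreover, for all $T$,

$$\Big\|\frac1T\sum_{t=1}^T\mathcal E(\pi_t)-x\Big\|_2<\frac{8\sqrt n}{T}. \tag{2}$$

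When $x$ is the fair target, the left side is the unfairness measure of [3]. The bound applies equally to every point of the fairness-utility Pareto front.

### 5.4 Position-based exposure

In a PBM, rank $k$ has a fixed exposure $w_k$, with $w_1\ge\dots\ge w_n$. The feasible targets are the convex combinations of permutations of $w$. Blocks no longer behave as single items, but the recursion can be adapted.

**Theorem 2.** *For every PBM and every feasible target, there is a scheduler with lag at most $28(w_1-w_n)$ for every item. It can be built with polynomially many arithmetic operations, and uses $O(n)$ per round.*

## 6 Lower bounds

*How much can the bounds be improved?* Consider demographic fairness, where all targets are equal.

**Proposition 4.** *For any $\gamma<1$, $\kappa$ and $\rho$, there is a feasible target with equal coordinates. With unit volumes, every sequence of rankings has lag at least $1-1/((1-\gamma)n)$ for this target. If $T=\lfloor(1-\gamma)n/2\rfloor\ge1$, the left side of (2) is at least $\sqrt T/(2T)$.*

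The best constant in Theorem 1 thus lies between 1 and 8. For each fixed $\gamma$, the factor $\sqrt n$ in (2) has the best possible order.

*Could EXPO achieve constant lag by reordering its rankings?* Its decomposition [3, Section 5.1] takes the ranking that sorts the current point. It follows the ray from that vertex through the point to the boundary of $\Pi$, and repeats from there.

**Proposition 5.** *For every $n\ge2$ there are a DBN instance and a feasible target such that every sequence of rankings drawn from this decomposition has lag $\Omega(\log n)$ within the first $n$ rounds of unit volume.*

The restricted support, which [3] suspected of slowing convergence, is therefore a real obstruction in the worst case.

## 7 Conclusion

Every feasible exposure target of a DBN or a PBM can be met in every time window, up to a constant number of views per item. For the DBN this needs only near-linear preprocessing.

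Our guarantees concern model exposure, meaning examination probabilities, and we have run no experiments. They also require a fixed target: if an adversary changes it online, logarithmic lag is unavoidable already for chairman assignment [23]. We have not optimized the constants. We do not know whether lag 1 is always attainable for the DBN, or whether a constant bound extends to all polymatroid base polytopes of coordinate width at most 1.

## Appendices

### A Proofs

**Proof of Proposition 1.** Overlap means that $x_A\ge c_Bx_B$ and $x_B\ge c_Ax_A$. So $p$ and $q=(x_B-c_Ax_A)/y_V$ are nonnegative, and $p+q=(y_A+y_B)/y_V=1$. Furthermore,

$$p+qc_B=\frac{(1-c_Ac_B)x_A}{y_V}=\frac{x_A}{x_V}.$$

The identity for $B$ is symmetric. ∎

**Proof of Proposition 2.** (a) At each gluing, choose the order of the two parts independently, with the probability given by Proposition 1. The expected exposure of $B_j$ is the product of the ratios $x_{\text{child}}/x_{\text{parent}}$ along its path to $V$. This product is $x_{B_j}/x_V$.

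(b) Suppose that no two of $B_1,\dots,B_k$ overlap, and number them by decreasing target. Then $x_{B_1}\le1$ and $x_{B_{j+1}}<c_{B_j}x_{B_j}$. Hence $x_{B_j}\le\prod_{l<j}c_{B_l}$, strictly for $j=2$. It follows that

$$y_{[n]}<\sum_j d_{B_j}\prod_{l<j}c_{B_l}=d_{[n]},$$

contradicting (1).

(c) By (b), the blocks can be glued into $[n]$. Apply (a), noting that $x_{[n]}=1$. ∎

**Proof of Proposition 3.** The case $m=0$ is trivial. Put $C_k=c_1\cdots c_k$, with $C_0=1$. The chain condition gives $0<x_{j+1}<c_jx_j$, so $C_{m-1}>0$. We have

$$\mathcal E_L(\sigma_k)=C_k,\qquad \mathcal E_j(\sigma_k)=C_{j-1}\big(c_L+d_L\mathbf 1[k\ge j]\big). \tag{3}$$

Define $r_j$ by $x_j=C_{j-1}(c_L+d_Lr_j)$. The chain condition gives $r_{j+1}<r_j$, and $x_1\le1$ gives $r_1\le1$. Every ranking gives item $m$ exposure at least $c_LC_{m-1}$, so $r_m\ge0$.

There is thus a random $K\in\{0,\dots,m\}$ with $\Pr(K\ge j)=r_j$. By (3), $\mathbb E[\mathcal E(\sigma_K)]$ agrees with $x$ on items $1,\dots,m$. Both vectors satisfy the equality in (1) and $d_L>0$, so they also agree on $L$. ∎

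**Proof of Lemma 1.** Suppose that $|\eta|\le\ell/2$ before a use. If $\xi=1$, then $\varepsilon\eta$ starts at most at $\ell(p-\frac12)$ and rises by $|b|(1-p)\le\ell(1-p)$. If $\xi=0$, it starts above $\ell(p-\frac12)$ and falls by $|b|p\le\ell p$. In both cases it stays in $[-\ell/2,\ell/2]$. ∎

**Proof of Lemma 2.** Let $\mathcal E_i'$ be the exposure of $i$ in the inner ranking, so that $\mathcal E_i=\mathcal E_B\mathcal E_i'$. Sum the following identity over the rounds:

$$a_t(\mathcal E_i-x_i)=a_t\mathcal E_B\Big(\mathcal E'_i-\frac{x_i}{x_B}\Big)+\frac{x_i}{x_B}\,a_t(\mathcal E_B-x_B).\qquad∎$$

**Proof of Lemma 3.** At a gluing of $A$ and $B$, use a switch with the parameter of Proposition 1. Let $b$ be the volume reaching $A\cup B$, and put $A$ first when $\xi=1$. The cumulative errors in this two-item instance are $d_B\eta$ for $A$ and $-d_A\eta$ for $B$.

Now apply Lemmas 1 and 2 along the path from $i$ to the root. All factors $x_i/x_B$ are at most 1 by Proposition 1, which gives the first claim. The second follows because the siblings partition the other items and $d_S\le\sum_{j\in S}d_j$. Items with zero target are placed last, as in Section 4. ∎

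**Proof of Lemma 4.** Take $K$ and $C_k$ from the proof of Proposition 3. Cut $\{0,\dots,m\}$ into groups $G_g=\{k_g,\dots,l_g\}$ as follows. Start with $k_0=0$. Let $l_g$ be the largest $l\le m$ with $\sum_{k_g<j\le l}d_j\le1$. If $l_g<m$, continue with $k_{g+1}=l_g+1$.

By maximality, $\sum_{k_g<j\le k_{g+1}}d_j>1$. Since $c_j\le e^{-d_j}$, we get

$$C_{k_g}\le e^{-g}. \tag{4}$$

Let $z^g$ and $z^{>g}$ be the expectations of $\mathcal E(\sigma_K)$ conditional on $K\in G_g$ and on $K>l_g$, respectively. Groups of probability zero are skipped below, without renumbering.

*Within a group.* All rankings $\sigma_k$ with $k\in G_g$ begin with $1,\dots,k_g$ and end with $l_g+1,\dots,m$. Keep these two parts fixed. Order the remaining items $M_g=\{L,k_g+1,\dots,l_g\}$ by Lemma 3. Their target is their conditional mean exposure measured from the start of $M_g$, which is feasible for $M_g$ by definition. This scheduler runs only in the rounds assigned to group $g$.

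The fixed prefix multiplies its errors by $C_{k_g}$. So its cumulative error relative to $z^g$ is at most $e^{-g}/2$ for $L$, at most $e^{-g}$ for the other items of $M_g$, and zero outside $M_g$.

*Choosing the group.* Each round is offered to the groups in increasing order. Group $g$ has a switch with parameter $p_g=\Pr(K\in G_g\mid K\ge k_g)$ and input $b=a_t$, and takes the round if its output $\xi_g$ is 1. The last group of positive probability takes all remaining rounds and needs no switch.

If group $g$ takes round $t$, telescoping gives

$$\mathcal E(\pi_t)-x=\big(\mathcal E(\pi_t)-z^g\big)+\sum_{f}(\xi_f-p_f)(z^f-z^{>f}),$$

where $f$ ranges over the switches consulted in that round. After weighting by $a_t$ and summing over time, switch $f$ contributes $\eta_f(z^f-z^{>f})$, with $|\eta_f|\le\frac12$.

*Adding the errors.* By (3) and (4), both $z^f_L$ and $z^{>f}_L$ lie in $[0,e^{-f}]$. The lag for $L$ is therefore at most

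$$\sum_{f\ge0}\Big(\frac{e^{-f}}2+\frac{e^{-f}}2\Big)=\frac e{e-1}.$$

For a chain item $j$, let $g$ be the group containing $j-1$. Item $j$ belongs to no $M_f$ with $f\ne g$. Switches $f>g$ do not affect it, because $K\ge j$ under both conditionings. For $f\le g$, both $z^f_j$ and $z^{>f}_j$ lie in $[0,C_{j-1}]\subseteq[0,e^{-g}]$. Its lag is at most

$$e^{-g}\Big(1+\frac{g+1}2\Big)\le\frac32<\frac e{e-1}.\qquad∎$$

**Proof of Theorem 1.** Items with zero target are placed last. Assume that at least two items remain, and put $\Lambda=1+e/(e-1)$.

*The algorithm is well defined.* Step 2 glues only light blocks, so each heavy block it creates is the union of two light ones. The pieces thus partition the items, and each piece is light or a singleton. The full set is neither, so all pieces are proper subsets. The targets in steps 6 and 7 are feasible by Proposition 2(a).

After step 4, the light blocks form a chain, and so do the heavy blocks. There is a heavy block: otherwise Proposition 2(b) would leave a single block, whose target is 1. The interval of every heavy block other than $L$ lies strictly above $x_L>\frac12$, so it meets no light interval. All blocks but $L$ therefore form a chain. Their targets are feasible by Proposition 2(c), and Lemma 4 applies.

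*The pieces have lag at most $\Lambda$.* Let $\mathcal H$ be the family of heavy blocks after step 2. By (1),

$$\sum_{H\in\mathcal H}d_H\le2\sum_{H\in\mathcal H}y_H\le2 .$$

Consider a piece inside $H\in\mathcal H$ and its siblings in step 6. One sibling may be the other part of $H$, whose stopping probability is at most $d_H$. The remaining siblings are unions of disjoint subfamilies of $\mathcal H\setminus\{H\}$. By Lemma 3, step 6 has lag at most $\frac12\sum_{H'\in\mathcal H}d_{H'}\le1$. Lemmas 2 and 4 then bound the lag of steps 5 and 6 together by $\Lambda$ for every piece.

*Induction.* We show that in every instance with at least two items, the lag for item $i$ is at most $\Lambda(3-2x_i)$. If $\{i\}$ is a piece, this follows from $x_i\le1$. Otherwise $i$ lies in a light piece $B$ with at least two items, and $x_i'=x_i/x_B\ge2x_i$. By induction and Lemma 2, its lag is at most

$$\Lambda(3-2x_i')+x_i'\Lambda=\Lambda(3-x_i')\le\Lambda(3-2x_i).$$

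This proves the bound $3\Lambda$.

*Complexity.* We perform step 2 for all recursive calls in one pass. Keep a heap of blocks with keys $x_B$, initially the singletons, and a stack, initially empty. Repeatedly extract the block of smallest key. If it overlaps the top block of the stack, pop that block, glue the two and put their union in the heap. Otherwise, push it on the stack.

Extracted keys never decrease, by Proposition 1. The stack is therefore always a chain in increasing order. The pass produces a gluing tree in $O(n\log n)$ operations.

Let $V$ be an internal node of this tree, and put $\theta=x_V/2$. Consider the first moment at which the heap has no key at most $\theta$. All earlier gluings joined blocks with targets at most $\theta$, and the current blocks with such targets form a chain. All later gluings involve a target above $\theta$. Hence the earlier gluings inside $V$ are a valid run of step 2 for the call on $V$. Its pieces are the maximal descendants of $V$ that are leaves or have target at most $\theta$.

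If there are $k$ pieces, they are found by descending from $V$ in $O(k)$ operations. Steps 4–6 take $O(k\log k)$ operations, using the same heap routine for their gluings, and create $O(k)$ switches. The recursion tree has $n$ leaves and no node with a single child, so the values of $k$ sum to at most $2n$. This gives $O(n\log n)$ operations in total. Producing a ranking and updating the switches is a traversal of a structure of size $O(n)$. ∎

**Proof of Proposition 4.** Give every item the target $\bar x=d_{[n]}/\sum_id_i$, so that $x_{[n]}=1$. By Proposition 1, a glued interval contains the intervals of its two parts. All intervals thus contain $\bar x$, and the items can be glued into one block. The random ordering in the proof of Proposition 2(a) then realizes the target.

Since $d_i\ge1-\gamma$, we have $\bar x\le1/((1-\gamma)n)$. The item ranked first in round 1 has error $1-\bar x$.

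For the stated $T$ we have $T\bar x\le\frac12$. An item ranked first $N_i\ge1$ times has squared cumulative error at least $(N_i-\frac12)^2\ge N_i/4$. These lower bounds sum to $T/4$. ∎

**Proof of Proposition 5.** Let $m=n-1$, $\gamma=1-1/n^2$ and $\kappa=1$. Item $L$ has relevance 1, and items $1,\dots,m$ have relevance 0. Then $c_L=0$, $c_j=\gamma$ and $\gamma^m>1-1/n$. Let $p^k$ be the average of $\mathcal E(\sigma_k),\dots,\mathcal E(\sigma_m)$, and take the target $p^0$. By (3),

$$p^k_j=\gamma^{j-1}\ \ (j\le k),\qquad \gamma^m\le p^k_L\le\gamma^k,\qquad p^k_j=\gamma^{j-1}\frac{n-j}{n-k}\le1-\frac1n\ \ (j>k).$$

So $\sigma_k$ is the unique ranking that sorts $p^k$.

For $k<m$, the ray from $\mathcal E(\sigma_k)$ through $p^k$ reaches $p^{k+1}$. It leaves $\Pi$ there, because the inequality in (1) for $B=\{1,\dots,k+1\}$ is strict at $\mathcal E(\sigma_k)$ and tight at $p^{k+1}$. The decomposition thus consists of $\sigma_0,\dots,\sigma_m$.

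If $\sigma_{k_t}$ is shown in round $t$, the absolute error of item $j$ at time $T$ is

$$\gamma^{j-1}\,\big|\#\{t\le T:k_t<j\}-Tj/n\big| .$$

Schmidt's theorem [24] gives an absolute constant $c_0>0$ with the following property. For any $u_1,\dots,u_n\in[0,1)$, there are $T\le n$ and $u\in(0,1]$ such that

$$\big|\#\{t\le T:u_t<u\}-Tu\big|\ge c_0\log n .$$

Apply it to $u_t=k_t/n$, and put $j=\lceil nu\rceil$. Replacing $u$ by $j/n$ leaves the count unchanged and changes $Tu$ by at most 1. For large $n$ we have $j\le m$, because the discrepancy vanishes at $j=n$. Since $\gamma^{j-1}\ge\frac12$, the lag is at least $(c_0\log n-1)/2$. ∎

### B The Position Based Model

We prove Theorem 2. The case $w_1=w_n$ is trivial. Otherwise, rescale the weights affinely so that $w_1=1$ and $w_n=0$.

#### B.1 Open instances

An *open instance* has $k$ items with targets $x_i$, a multiset $W$ of $k-1$ fixed weights in $[0,1]$, and one *slot*. The slot has nominal weight $s=\sum_i x_i-\sum_{w\in W}w$.

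The instance is *feasible* if $s\in[0,1]$ and $x$ is a convex combination of permutations of $(W,s)$. By the theorems of Hardy–Littlewood–Pólya and Rado [20], the latter condition is equivalent to

$$h(u):=|s-u|+\sum_{w\in W}|w-u|-\sum_i|x_i-u|\ge0\quad\text{for all }u\in\mathbb R .$$

Before round $t$, the actual weight $s_t\in[0,1]$ of the slot is announced. A scheduler then assigns the $k$ weights bijectively to the items, item $i$ receiving $\mathcal E_{i,t}$. It has *shares* $\lambda$, a probability vector, and *error* at most $\Lambda$ for item $i$ if, for all inputs and all $T$,

$$\Big|\sum_{t\le T}a_t\big(\mathcal E_{i,t}-x_i-\lambda_i(s_t-s)\big)\Big|\le\Lambda .$$

We use three operations.

*Exchange.* Let $u_t$ and $v_t$ be two streams of weights with $|u_t-v_t|\le\ell$. Use a switch with $b=a_t(u_t-v_t)$, and give $u_t$ to the first of two receivers when $\xi=1$. The receivers then follow $pu_t+(1-p)v_t$ and $(1-p)u_t+pv_t$, each with cumulative error at most $\ell/2$.

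*Nesting.* Let the weight received by an item $A$ serve as the slot of an inner instance with nominal weight $x_A$. Suppose that $A$ has share $\lambda_A$ and error $\Lambda$, and that item $i$ has inner share $\lambda_i'$ and inner error $\Lambda'$. Then $i$ has share $\lambda_i'\lambda_A$ and error at most $\Lambda'+\lambda_i'\Lambda$. This follows by adding the inner error to $\lambda'_i$ times the outer one.

*Mixing.* Take two schedulers for the same instance, with shares $\lambda^0,\lambda^1$ and errors $\Lambda^0,\Lambda^1$. Let a switch with $p=\frac12$ and $b=a_t(s_t-s)$ choose which of them handles round $t$. The result has shares $\bar\lambda=(\lambda^0+\lambda^1)/2$. Its error is at most $\Lambda^0+\Lambda^1+\frac12$, because $\lambda^\xi-\bar\lambda=(\xi-\frac12)(\lambda^1-\lambda^0)$.

#### B.2 Merging

The sorted weights of $W$ cut the real line into $k$ closed *gaps*, two of them unbounded when $k\ge2$. Repeated weights give gaps of length zero.

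Suppose that two items with targets $x\ge x'$ lie in a common gap. Move them apart at equal speed until one reaches an endpoint $w$ of the gap. The other is then at $z=x+x'-w$, still in the gap. To *merge* the items is to replace them by one item of target $z$ and to delete $w$ from $W$. This keeps $s$ unchanged, and fuses the gap with a neighbouring one.

For some $p\in[0,1]$ we have

$$x=pz+(1-p)w,\qquad x'=(1-p)z+pw. \tag{5}$$

So an exchange undoes the merge, with shares $p$ and $1-p$ and error at most $\frac12$. By (5), undoing a merge also preserves feasibility.

**Lemma 5.** *In a feasible open instance with $k\ge2$, some two items lie in a common gap. Merging any such pair preserves feasibility.*

*Proof.* If no two items share a gap, the sorted values satisfy $x_1>w_1>\dots>w_{k-1}>x_k$. Feasibility then requires both $s\ge x_1$ and $s\le x_k$, which is impossible.

A merge changes $h$ only in the interior of the gap used, and $h$ vanishes for large $|u|$. The slopes of the new function are even integers. Inside that gap, the slope can increase only at $s$, and by at most 2. A negative value of $h$ would require a slope of at most $-2$ followed, within the gap, by a slope of at least 2. Hence $h\ge0$. ∎

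After a sequence of merges, each item stands for a *cluster*, consisting of the original items merged into it and the weights deleted in those merges. A cluster is an open instance whose nominal slot weight is the target of the merged item. That target lies in $[0,1]$ by Lemma 5, so the cluster is feasible by (5).

Call a family of items *separated* if they can be assigned to distinct gaps containing their targets.

**Lemma 6.** *If all items but one of a feasible open instance are separated, there is a scheduler with error at most $\frac32$ for every item.*

*Proof.* We first consider fixed weights interlaced with targets,

$$w_1\ge x_2\ge w_2\ge\dots\ge x_m\ge w_m .$$

Add one more receiver, the *remainder*, with target $v=\sum_j w_j-\sum_{j\ge2}x_j\in[w_m,w_1]$. We claim that all receivers can be served with error at most $\ell=w_1-w_m$.

We use induction on $m$, the case $\ell=0$ being trivial. Choose $j$ with $w_{j-1}\ge(w_1+w_m)/2>w_j$. Apply the claim to $w_1,\dots,w_{j-1}$ and to $w_j,\dots,w_m$, each with the targets between them. All errors are at most $\ell/2$.

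The targets of the two remainders enclose $x_j$. An exchange between them therefore serves item $j$ and produces the new remainder. Each of these two has as error a convex combination of earlier errors, plus at most $\ell/2$. This proves the claim.

Now consider the lemma. If a separated item equals an endpoint of its gap, give it that weight forever and delete both. This preserves $h$ and the separation of the others. So assume that the $m$ separated items are interior to their gaps, where $m=|W|$. If $m=0$, the only item takes the slot.

Otherwise, exactly one gap has no separated item. The two unbounded gaps cannot both have one, as in the proof of Lemma 5. Up to reflection, we therefore have

$$s\ge x_1>w_1>x_2>\dots>x_m>w_m .$$

Apply the claim, with error at most 1. Since $v\le x_1\le s$, an exchange between the remainder and the slot serves item 1 and the exceptional item. It adds at most $\frac12$ to the error. ∎

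#### B.3 Spreading the slot

In the DBN, the damping factor of a block was its target $x_B$, whatever the scheduler. Here the shares depend on the scheduler, and we use mixing to make them small.

**Lemma 7.** *Every feasible open instance with $k\ge2$ can be divided into at least two clusters, together with unused fixed weights, so that the following holds. The clusters, viewed as items, have a scheduler with error at most $\frac{11}2$ in which every cluster of two or more items has share at most $\frac34$.*

*Proof.* Merge all items into one cluster, by Lemma 5. In the resulting tree, follow a path $A_0\supset A_1\supset\dots\supset A_q$ from the root to a single item. At each step, choose a child whose coefficient of $z$ in (5) is at least $\frac12$. Let $B_j$ be the sibling of $A_j$.

We construct feasible open instances $P_0,\dots,P_q$ whose items stand for clusters. Instance $P_j$ contains $A_j$, and its other items are separated. Instance $P_0$ consists of $A_0$ alone.

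Given $P_{j-1}$, undo the merge that formed $A_{j-1}$, and call the result $Q_j$. It is feasible. Restoring a weight only splits a gap, so the items other than $A_j$ and $B_j$ remain separated. Assign them to distinct gaps, and assign $B_j$ to any gap containing it.

While the gap of $B_j$ holds one of the separated items, merge $B_j$ with that item, and continue with the merged item in the fused gap. The item $A_j$ takes no part in these merges. When this stops, all items other than $A_j$ are separated. This defines $P_j$, which is feasible by Lemma 5.

Suppose that $r$ merges were made. The final gap is then a union of $r+1$ consecutive old gaps, whose $r$ inner boundaries are exactly the deleted weights. The absorbed items came from distinct gaps among these. So they are separated within the open instance formed by $B_j$, themselves and the deleted weights. Lemma 6 thus applies to this inner instance as well.

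Let $\beta_j$ be the share of $A_j$ in the scheduler that Lemma 6 gives for $P_j$. We have $\beta_0=1$. If $\beta_q>\frac12$, then $P_q$ proves the lemma, since $A_q$ is a single item and all other shares are below $\frac12$.

Otherwise, choose $j$ with $\beta_{j-1}>\frac12\ge\beta_j$. There are two schedulers for $Q_j$.

1. Schedule $P_{j-1}$, then split $A_{j-1}$ by an exchange. The error is at most $\frac32+\frac12=2$. The share of $B_j$ is at most $\frac12$, by the choice of the path. Every other item except $A_j$ has share at most $1-\beta_{j-1}<\frac12$.
2. Schedule $P_j$, then apply Lemma 6 to the inner instance above. The error is at most $\frac32+\frac32=3$, and $A_j$ has share $\beta_j\le\frac12$.

Each item has share at most $\frac12$ in at least one of the two. Mixing them gives shares at most $\frac34$ and error at most $2+3+\frac12=\frac{11}2$. ∎

**Proof of Theorem 2.** Put $\Lambda=\frac{11}2$. We show by induction that every feasible open instance with at least two items has a scheduler with some shares $\lambda$ and error at most $\Lambda(5-4\lambda_i)$ for each item $i$.

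Apply Lemma 7 and recurse inside the clusters. An item that is a cluster by itself has error at most $\Lambda\le\Lambda(5-4\lambda_i)$. Any other item has an inner share $\lambda_i'$ and an overall share $\lambda_i\le\frac34\lambda_i'$. By nesting, its error is at most

$$\Lambda(5-4\lambda_i')+\lambda_i'\Lambda=\Lambda(5-3\lambda_i')\le\Lambda(5-4\lambda_i).$$

For the given PBM, take the first rank as the slot, with $s_t=s=w_1$ in every round. The error is then the lag, and it is at most $5\Lambda<28$.

The construction in Lemma 7 takes polynomially many operations and is applied fewer than $n$ times. An application with $k'$ clusters uses $O(k')$ switches, and these cluster counts sum to at most $2n$. Each round thus costs $O(n)$ operations. ∎
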